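# Inductive Learning for Possibilistic Logic Programs Under Graded Negation: Existence of Solutions and Two Dichotomies on Finite Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Wang, Huang and Wang gave four conditions that decide whether a possibilistic normal logic program can be induced from a background program and from positive and negative examples. Their theorem concerns one reading of default negation, in which any evidence for an atom falsifies its negation. This paper treats every antitone negation $\nu$ on a finite, totally ordered scale of weights, for propositional programs without language bias or new atoms. We give an existence criterion for all $\nu$, and prove that the natural extension of the four conditions is correct exactly when $\nu$ satisfies $\min\{\nu(d),\nu(\nu(d))\}=0$. The same law determines the complexity. If it holds, solutions are computable in polynomial time, and existence for partial examples is NP-complete. For every fixed negation that violates it, existence is NP-complete for total examples and NEXP-complete for partial examples. For the original negation, we also show that a solvable task with $n$ atoms and $m\ge1$ positive examples has a solution with at most $2nm$ rules, however many negative examples it has.

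**Keywords:** possibilistic logic programs, inductive logic programming, default negation, computational complexity

## 1 Introduction

Inductive logic programming constructs rules that account for observations. Under the stable model semantics (Gelfond and Lifschitz 1988), an observation says that some state of belief should, or should not, be a stable model. Possibilistic logic programs (Nicolas et al. 2006) attach degrees of certainty to rules and beliefs. Hu et al. (2025) initiated the study of induction for these programs. Their main result (Theorem 3.1 there) says that a task is solvable exactly when four conditions hold: the positive examples are incomparable, they are coherent with the background, the negative examples are compatible with the background, and no example is both positive and negative.

That theorem assumes that $\mathit{not}\ p$ fails as soon as $p$ has any positive certainty. Bauters et al. (2010; 2015) argue that this discards useful conclusions, and give $\mathit{not}\ p$ the certainty $1-d$ when $p$ has certainty $d$. Hu et al. name the adaptation to other semantics as future work. The choice of negation matters even for very small tasks.

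**Example 1.1.** A physician chooses between two medicines, and certainty is measured on the scale $\{0,\frac12,1\}$. There is no background knowledge. The positive examples are $I=\{(medA,1)\}$ and $J=\{(medB,1)\}$. The hesitant state $K=\{(medA,\frac12),(medB,\frac12)\}$ is a negative example. Under the semantics of Nicolas et al., the program
$$\{(medA\leftarrow \mathit{not}\ medB,\ 1),\ (medB\leftarrow \mathit{not}\ medA,\ 1)\}$$
is a solution. Under the semantics of Bauters et al., every program with stable models $I$ and $J$ also has the stable model $K$ (Example 3.1). For which negations can such an obstruction occur, and how hard is it to detect?

We answer these questions for every negation $\nu$ on a finite, totally ordered scale. As in Hu et al., programs are propositional and normal, and a hypothesis is any program over the given atoms and weights. Call $\nu$ *sharp* if $\nu(d)$ and $\nu(\nu(d))$ are never both positive. Our contributions are the following.

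- We give a necessary and sufficient condition for the existence of a solution under an arbitrary negation (Theorem 3.1).
- We extend the four conditions of Hu et al. to all sharp negations, and show that the extended conditions are insufficient for every other negation (Theorem 3.2). Their theorem is a special case.
- We compute a solution in polynomial time for sharp negations. The bound of Hu et al. for their construction is exponential. For their negation we also bound the number of rules independently of the negative examples (Proposition 5.1).
- We determine the complexity of existence for every fixed negation (Theorems 4.1 and 5.1):

| Negation | Total examples | Partial examples |
|---|---|---|
| sharp, such as that of Nicolas et al. | in P | NP-complete |
| not sharp, such as that of Bauters et al. on three or more degrees | NP-complete | NEXP-complete |

Section 2 recalls the semantics. Section 3 characterises the solvable tasks, and Section 4 studies the computation of solutions. Section 5 treats the original negation and partial examples. Section 6 compares the results with earlier work, and Section 7 concludes. The appendix contains the proofs.

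## 2 Preliminaries

### 2.1 Possibilistic logic programs

Let $\mathcal A$ be a finite nonempty set of atoms. Only the order of degrees matters, so we take the *scale* to be $L=\{0,1,\dots,q\}$ with $q\ge1$. The positive degrees are the *weights*, and $\alpha,\beta$ always denote weights.

An *interpretation* is a map $I:\mathcal A\to L$, where $I(p)=0$ means that $p$ is absent. Interpretations are ordered pointwise. The *$\alpha$-cut* of $I$ is $I_\alpha=\{p\mid I(p)\ge\alpha\}$, and $I_1$ is its *support*.

A *possibilistic normal logic program* (poss-NLP) is a finite set of rules
$$(p\leftarrow U,\ \mathit{not}\ F,\ \alpha),\qquad p\in\mathcal A,\quad U,F\subseteq\mathcal A .$$
The rule has head $p$, positive body $U$ and negative body $F$. It is *definite* if $F=\emptyset$. We write $P_\alpha$ for the ordinary program formed by the rules of weight at least $\alpha$. We write $P\sqcup P'$ for the union of two programs. It is customary to keep only the heaviest copy of a repeated rule, but this has no effect on the semantics.

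An interpretation $I$ is a *model* of a definite program if $I(p)\ge\min(\{\alpha\}\cup\{I(b)\mid b\in U\})$ for each of its rules. A definite program $P$ has a least model $\mathit{Cn}(P)$. It is the least fixpoint of the immediate consequence operator and is computable in polynomial time (Nicolas et al. 2006).

### 2.2 Possibilistic stable models

A *negation* is an antitone map $\nu:L\to L$ with $\nu(0)=q$ and $\nu(q)=0$. We write $\nu I$ for the interpretation $p\mapsto\nu(I(p))$.

**Definition 2.1 (Poss-stable model).** The *reduct* $P^I$ replaces each rule $(p\leftarrow U,\mathit{not}\ F,\alpha)$ of $P$ by $p\leftarrow U$ with weight $\min(\{\alpha\}\cup\{\nu I(b)\mid b\in F\})$, and drops it if this minimum is $0$. Let $\Gamma_P(I)=\mathit{Cn}(P^I)$. The fixpoints of $\Gamma_P$ are the *poss-stable models* of $P$. They form the set $\mathit{PSM}(P)$.

The *Gödel negation* maps every positive degree to $0$. It gives the semantics of Nicolas et al. (2006), which Hu et al. use. The *complement* $\nu(d)=q-d$ gives those answer sets of Bauters et al. (2010, Definition 6 and Propositions 5 and 6) whose values lie in a finite scale closed under $x\mapsto1-x$.

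The *value* of a rule $(p\leftarrow U,\mathit{not}\ F,\alpha)$ in $I$ is the minimum of $\alpha$, the degrees $I(b)$ for $b\in U$, and the degrees $\nu I(b)$ for $b\in F$. Thus $I$ is a model of $P^I$ exactly when no rule has a value above the degree of its head. If $I\in\mathit{PSM}(P)$, then $I(p)$ is the largest value of a rule with head $p$, or $0$ if there is no such rule.

The operator $\Gamma_P$ can be evaluated cut by cut, as Bauters et al. (2010, Section 6) do for the complement.

**Lemma 2.1 (Cuts).** The set $\Gamma_P(I)_\alpha$ is the least Herbrand model of the rules $p\leftarrow U$ such that $p\leftarrow U,\mathit{not}\ F$ is in $P_\alpha$ for some $F\subseteq(\nu I)_\alpha$. Consequently,
$$\beta\le\alpha\ \text{ and }\ (\nu I)_\alpha\subseteq(\nu J)_\beta\quad\Longrightarrow\quad\Gamma_P(I)_\alpha\subseteq\Gamma_P(J)_\beta. \tag{1}$$

## 3 Induction Tasks Under Graded Negation

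We first characterise the solvable tasks for an arbitrary negation. We then identify the negations for which four explicit conditions suffice. The following definition is that of Hu et al., read under Definition 2.1.

**Definition 3.1 (Induction task).** An *induction task* over $\mathcal A$ is a triple $T=\langle B,E^+,E^-\rangle$, where $B$ is a poss-NLP and $E^+,E^-$ are sets of interpretations. A poss-NLP $H$ over $\mathcal A$ and $L$ is a *solution* if
$$E^+\subseteq\mathit{PSM}(B\sqcup H)\qquad\text{and}\qquad E^-\cap\mathit{PSM}(B\sqcup H)=\emptyset .$$

So $\Gamma_{B\sqcup H}$ has to fix the positive examples and move the negative ones. This leads us to ask which values the operator can take on a given set.

**Definition 3.2 (Separation and coherency).** Let $f$ map a set $E$ of interpretations to interpretations.

1. $f$ is *separated* if, for all $I,J\in E$ and $\beta\le\alpha$, the inclusion $(\nu I)_\alpha\subseteq(\nu J)_\beta$ implies $f(I)_\alpha\subseteq f(J)_\beta$.
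2. $f$ is *coherent* with $B$ if $f(I)$ is a model of $B^I$ for every $I\in E$.

A set of interpretations is separated, or coherent with $B$, if its identity map is.

Every singleton is separated. We generalise the program that Hu et al. use for positive examples by setting
$$\mathit{PPE}(f)=\{(p\leftarrow\mathit{not}\ (\nu I)_\alpha,\ \alpha)\mid I\in E,\ p\in\mathcal A,\ \alpha=f(I)(p)>0\}.$$
We write $\mathit{PPE}(S)$ when $f$ is the identity on $S$.

**Proposition 3.1 (Prescribing the operator).** There is a program $H$ such that $\Gamma_{B\sqcup H}$ agrees with $f$ on $E$ if and only if $f$ is separated and coherent with $B$. In that case $H=\mathit{PPE}(f)$ has this property.

**Theorem 3.1 (Existence under an arbitrary negation).** A task $\langle B,E^+,E^-\rangle$ has a solution if and only if some map $f$ on $E^+\cup E^-$ is separated, is coherent with $B$, fixes every member of $E^+$, and fixes no member of $E^-$. For each such $f$, the program $\mathit{PPE}(f)$ is a solution.

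**Example 3.1.** In Example 1.1, rename the degrees $0,1,2$ and let $\nu$ be the complement. Then $(\nu K)_1=\mathcal A$ and $(\nu K)_2=\emptyset$. If $f$ is separated and fixes $I$ and $J$, then $f(K)_1\supseteq I_1\cup J_1=\mathcal A$ and $f(K)_2\subseteq I_2\cap J_2=\emptyset$. Hence $f(K)=K$, and the task has no solution.

Theorem 3.1 involves a choice for each negative example. The next notion tells us when these choices can be eliminated. Let $\theta\ge1$ be the least degree with $\nu(\theta)=0$.

**Definition 3.3 (Sharp negation).** A negation is *sharp* if $\min\{\nu(d),\nu(\nu(d))\}=0$ for all $d\in L$. Equivalently, $\nu(d)\ge\theta$ for all $d<\theta$.

The Gödel negation is sharp, with $\theta=1$. If $2\theta\le q+1$, so is the negation that equals $q-d$ for $d<\theta$ and $0$ otherwise. The latter treats weak evidence as Bauters et al. do. The complement itself is not sharp when $q\ge2$.

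**Lemma 3.1 (Stable models under a sharp negation).** If $\nu$ is sharp, then $I\mapsto I_\theta$ is a bijection from $\mathit{PSM}(P)$ onto the stable models of the ordinary program $P_\theta$.

For the Gödel negation, this is Proposition 10 of Nicolas et al. (2006).

**Definition 3.4 (Compatibility).** A program $B$ is *saturating* if the definite rules of $B_\theta$ derive every atom. A set $E^-$ is *compatible* with $B$ if $B$ is not saturating, or if some interpretation outside $E^-$ is coherent with $B$.

We can now state the main result of this section.

**Theorem 3.2 (Exact range of the four conditions).** Consider the following conditions on a task $\langle B,E^+,E^-\rangle$:

- (C1) $E^+$ is separated;
- (C2) $E^+$ is coherent with $B$;
- (C3) $E^-$ is compatible with $B$;
- (C4) $E^+\cap E^-=\emptyset$.

(i) If $\nu$ is sharp, a task has a solution if and only if it satisfies (C1)–(C4).

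(ii) If $\nu$ is not sharp, some task satisfies (C1)–(C4) and has no solution.

**Proposition 3.2 (The Gödel case).** For the Gödel negation, each of (C1)–(C4) is equivalent to the corresponding condition in Theorem 3.1 of Hu et al. (2025).

For other sharp negations, separation differs from their incomparability of supports.

**Example 3.2.** Let $q=3$, and let $\nu$ send $0,1,2,3$ to $3,2,0,0$. The interpretations $\{(a,2),(b,1)\}$ and $\{(a,1),(b,2)\}$ have the same support, yet they form a separated set. Both are poss-stable models of
$$\{(a\leftarrow\mathit{not}\ b,2),\ (b\leftarrow\mathit{not}\ b,1),\ (b\leftarrow\mathit{not}\ a,2),\ (a\leftarrow\mathit{not}\ a,1)\}.$$

## 4 Computing Induction Solutions

We give an algorithm for sharp negations, and then a construction that makes induction hard for all the others. Examples are listed explicitly in the input.

### 4.1 An algorithm for sharp negations

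For a set $S$ of interpretations, define
$$\mathit{BLK}(E^-,S)=\{(p_K\leftarrow\mathit{not}\ (\mathcal A-K_\theta),\ \theta)\mid K\in E^-,\ K_\theta\ne\mathcal A,\ I_\theta\not\subseteq K_\theta\text{ for all }I\in S\},$$
where $p_K$ is any atom outside $K_\theta$. This adapts the blocking rules of Hu et al.

> **Algorithm 1**
>
> **Input:** a task $\langle B,E^+,E^-\rangle$ under a sharp negation.
>
> **Output:** a solution, or **fail**.
>
> 1. If (C1), (C2) or (C4) is violated, return **fail**.
> 2. Let $S=E^+$.
> 3. If $S=\emptyset$ and $B$ is saturating, list the models of the definite rules of $B$ until a model $G\notin E^-$ appears. Let $S=\{G\}$, or return **fail** if there is no such model.
> 4. Return $\mathit{PPE}(S)\sqcup\mathit{BLK}(E^-,S)$.

**Proposition 4.1 (Correctness of Algorithm 1).** For a sharp negation, Algorithm 1 returns a solution if one exists, and **fail** otherwise. It runs in polynomial time, even when the table of $\nu$ is part of the input.

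### 4.2 Hardness for the other negations

Every negation that is not sharp contains the following configuration.

**Lemma 4.1 (Critical degrees).** If $\nu$ is not sharp, there are degrees $h$, $g=\nu(h)$ and $k=\nu(g)$ with $0<g\le h\le k$ such that either (a) $k=h$, or (b) $\nu(k)=0$.

Fix such degrees. In case (a), let $w=q$ and $\Delta=\{h\}$. In case (b), let $w=k$ and $\Delta=\{h,\dots,q\}$. In both cases,
$$h<w,\qquad \nu(w)=0,\qquad \nu(\xi)\le g\le h\le\xi\quad\text{for all }\xi\in\Delta. \tag{2}$$

We use these degrees to simulate a game in which two players each see part of a question.

**Definition 4.1 (Cover instance).** A *cover instance* consists of:

- a finite set $X$ partitioned into nonempty *blocks*;
- disjoint sets $X_1,X_2\subseteq X$, each a union of at least two blocks;
- a finite set $V$ of *terms*, where each term $t$ has a scope $X(t)\subseteq X$ and colours $\lambda_1(t),\lambda_2(t)\in\{1,2,3\}$.

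A *question* is a set $Y\subseteq X$ with exactly one element in each block. Its *$i$-view* is $Y\cap X_i$. A set $\mathcal Y$ of questions is *coverable* if there are maps $\chi_i$ from $i$-views to colours such that each $Y\in\mathcal Y$ has a term $t_Y$ with
$$Y\subseteq X(t_Y)\qquad\text{and}\qquad\lambda_i(t_Y)=\chi_i(Y\cap X_i)\quad(i=1,2).$$

Given a cover instance, we build a background and a set of positive examples. The *tags* are the elements of $X$ and two further atoms $z_1,z_2$. The set $\mathcal A$ consists of the tags, a copy $a^*$ of each tag $a$, a *flag* $s_D$ for each block $D$, and the terms.

For $U\subseteq X$, let $\widehat U=U\cup\{s_D\mid D\cap U\ne\emptyset\}$. For $x$ in block $D$, and for $i=1,2$, define
$$N(x)=(\widehat X-D)\cup\{x\}\cup\{z_i\mid x\in X_i\}\cup\{t\in V\mid x\in X(t)\},\qquad N(z_i)=\widehat{X_i}\cup\{z_i\}.$$
No set $N(a)$ contains a starred atom. For tags $a$ and $b$, we have $a\in N(b)$ if and only if $b\in N(a)$.

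The set $E^+$ contains one example $J^a$ for each tag $a$:

| | $a$ | $a^*$ | $N(a)-\{a\}$ | other atoms |
|---|---|---|---|---|
| $J^a$ | $q$ if $a\in X$, otherwise $w$ | $h$ | $g$ | $0$ |
| $\nu J^a$ | $0$ | $g$ | $k$ | $q$ |

The background $B$ consists of the rules

- (B1) $(x\leftarrow\mathit{not}\ (\mathcal A-N(x)),\ q)$ for $x\in X$;
- (B2) $(z_i\leftarrow\mathit{not}\ (\mathcal A-N(z_i)),\ h)$ for $i=1,2$;
- (B3) $(s_D\leftarrow x,\ \mathit{not}\ x^*,\ q)$ for each block $D$ and $x\in D$.

Negative examples will be drawn from two families. For $U\subseteq X$, let $K^U$ have degree $q$ on $\widehat U$ and $0$ elsewhere. For an $i$-view $U$, a degree $\xi\in\Delta$ and a map $y:V\to\{0,\dots,\nu(\xi)\}$, the corresponding *probe* is the interpretation

| $\widehat U$ | $z_i$ | $\widehat X-\widehat{X_i}$ | $t\in V$ | other atoms |
|---|---|---|---|---|
| $q$ | $\xi$ | $\nu(\xi)$ | $y(t)$ | $0$ |

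An interpretation $K$ is *faulty* if, for some $i$, we have $K(s_D)=q$ for all blocks $D\subseteq X_i$, and at least one of the following holds:

- $K(z_i)\in\Delta-\{h\}$;
- $K$ is positive on two terms $t,t'$ with $\lambda_i(t)\ne\lambda_i(t')$.

Informally, a hypothesis can exclude $K^Y$ only by deriving a term. That term is then also derived for both views of $Y$, where excluding the faulty probes forces a single colour.

**Lemma 4.2 (Simulation).** The set $E^+$ is separated and coherent with $B$. Moreover, the following hold for every set $\mathcal Y$ of questions.

(i) Suppose that $\mathit{PSM}(B\sqcup H)$ includes $E^+$, contains no faulty probe, and contains no $K^Y$ with $Y\in\mathcal Y$. Then $\mathcal Y$ is coverable.

(ii) If $\mathcal Y$ is coverable, there is a program $H$ with $E^+\subseteq\mathit{PSM}(B\sqcup H)$ such that every $K\in\mathit{PSM}(B\sqcup H)$ satisfies:

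- (P1) if $K(s_D)=q$, then $K(x)=q$ for some $x\in D$;
- (P2) if $Y\subseteq K_q$ for some $Y\in\mathcal Y$, then $K$ is positive on some term;
- (P3) $K$ is not faulty.

**Theorem 4.1 (Dichotomy for total examples).** Fix a negation $\nu$ on a finite scale. Deciding whether an induction task has a solution is in P if $\nu$ is sharp, and is NP-complete otherwise.

Hardness does not require a degree equal to its own negation, as in Example 1.1. For $q=3$, the negation with values $3,3,0,0$ is tractable, whereas the one with values $3,3,1,0$ gives an NP-complete problem.

## 5 Variants of the Induction Task

### 5.1 Short solutions under the Gödel negation

The construction of Hu et al., like Algorithm 1, may spend one rule on each negative example. This is exponential in $|\mathcal A|$ when all interpretations outside $E^+$ are negative. For their semantics, the dependence on $E^-$ can be removed.

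**Proposition 5.1 (Number of rules).** Let $\nu$ be the Gödel negation and $n=|\mathcal A|$.

(i) If $S$ is nonempty, separated and coherent with $B$, one can compute in polynomial time a program $H$ with at most $2n|S|$ rules such that $\mathit{PSM}(B\sqcup H)=S$.

(ii) Every solvable task with $m$ positive examples has a solution with at most $2n\max\{m,1\}$ rules.

(iii) If $1\le m\le n$ and $q\ge m(n-1)$, some solvable task with $m$ positive examples requires $m(n-1)$ rules.

### 5.2 Induction from partial examples

Hu et al. consider partial examples for ordinary programs, following Law et al. (2014). Their Definition 5.2 is the case $q=1$ of the next definition.

**Definition 5.1 (Induction task with partial examples).** A *partial example* is a partial map from $\mathcal A$ to $L$. Let $O^+$ and $O^-$ be finite sets of partial examples. A program $H$ is a *solution* of $\langle B,O^+,O^-\rangle$ if every member of $O^+$, and no member of $O^-$, extends to a poss-stable model of $B\sqcup H$.

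A partial example can stand for exponentially many interpretations. Under a sharp negation, Theorem 3.2 still gives a short certificate of solvability. Under any other negation, Lemma 4.2 can be applied to exponentially many questions at once.

**Theorem 5.1 (Dichotomy for partial examples).** Fix a negation $\nu$ on a finite scale. Deciding whether a task with partial examples has a solution is NP-complete if $\nu$ is sharp, and is NEXP-complete otherwise. The NEXP-hardness holds even when all positive examples are total.

The nondeterministic time hierarchy theorem gives $\mathrm{NP}\ne\mathrm{NEXP}$ (Cook 1973). Hence, without any complexity assumption, solvability from partial examples is in NP if and only if the negation is sharp.

## 6 Related Work

### 6.1 Induction under stable model semantics

Law et al. (2018) show that deciding the existence of a solution in propositional learning from answer sets is $\Sigma^p_2$-complete. Their input includes a hypothesis space, and their examples are partial. Our hypotheses are unrestricted, so neither classification implies the other. Cholewiński and Truszczyński (1999) study the representation of antichains by normal programs and the size of such representations, which is the unweighted problem without a background.

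In argumentation, Niskanen et al. (2019) synthesise frameworks from positive and negative examples. Pührer (2015) and Linsbichler et al. (2016) characterise realisability through the existence of a function that behaves like the semantic operator. Theorem 3.1 follows that idea, with the function defined only on the examples.

Three standard techniques enter our proofs. Algorithm 1 lists models by backtracking, as for Horn formulas (Creignou and Hébrard 1997). Proposition 5.1 uses the decision-tree form of a Boolean function with few zeros; see Mubayi et al. (2006) for this topic. Cover instances are games with incomplete information of the kind that Peterson and Reif (1979) related to nondeterministic exponential time. The new step is their simulation under every negation that is not sharp.

### 6.2 Induction of possibilistic theories

The closest work is Hu et al. (2025). The task, the pattern of the four conditions, and the use of supporting and blocking rules are theirs. They state that their existence test is polynomial. They bound the time of their construction by $O(n2^n)$ for inputs of size $n$, because of the search that corresponds to step 3 of Algorithm 1. They reduce partial examples to exponentially many tasks with total examples. Proposition 4.1 and Theorem 5.1 improve both bounds for their semantics. They also compute solutions with the fewest rules, which we do not attempt.

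The reduct in Definition 2.1 is that of Bauters et al. (2010) with the negation left as a parameter. Reducts of this form are used for residuated programs by Madrid and Ojeda-Aciego (2008). Those papers do not study induction. Serrurier and Prade (2007) and Persia and Ozaki (2020) study the learning of possibilistic theories without default negation.

## 7 Concluding Remarks

For propositional poss-NLPs on a finite, totally ordered scale, the four-condition existence theorem extends exactly to the sharp negations. These negations admit polynomial-time induction from total examples, and existence for partial examples is NP-complete. For every other negation, the two existence problems are NP-complete and NEXP-complete, respectively.

The results do not cover infinite or partially ordered scales, disjunctive rules, or the semantics of uncertain rules of Bauters et al. (2014). Our hardness construction uses a background program, so the classification for an empty background also remains to be determined.

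## References

Bauters, K., Schockaert, S., De Cock, M. and Vermeir, D. 2010. Possibilistic answer set programming revisited. In *Proc. UAI*. arXiv:1203.3466.

Bauters, K., Schockaert, S., De Cock, M. and Vermeir, D. 2014. Semantics for possibilistic answer set programs: Uncertain rules versus rules with uncertain conclusions. *International Journal of Approximate Reasoning* 55(2).

Bauters, K., Schockaert, S., De Cock, M. and Vermeir, D. 2015. Characterizing and extending answer set semantics using possibility theory. *Theory and Practice of Logic Programming* 15(1).

Cholewiński, P. and Truszczyński, M. 1999. Extremal problems in logic programming and stable model computation. *Journal of Logic Programming* 38(2).

Cook, S. A. 1973. A hierarchy for nondeterministic time complexity. *Journal of Computer and System Sciences* 7(4).

Creignou, N. and Hébrard, J.-J. 1997. On generating all solutions of generalized satisfiability problems. *RAIRO Theoretical Informatics and Applications* 31(6).

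Garey, M. R. and Johnson, D. S. 1979. *Computers and Intractability*. Freeman.

Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic programming. In *Proc. ICLP/SLP*.

Hu, H., Wang, Y., Huang, Y. and Wang, K. 2025. Inductive learning for possibilistic logic programs under stable models. arXiv:2510.07069.

Law, M., Russo, A. and Broda, K. 2014. Inductive learning of answer set programs. In *Proc. JELIA*.

Law, M., Russo, A. and Broda, K. 2018. The complexity and generality of learning answer set programs. *Artificial Intelligence* 259.

Linsbichler, T., Pührer, J. and Strass, H. 2016. Characterizing realizability in abstract argumentation. arXiv:1603.09545.

Madrid, N. and Ojeda-Aciego, M. 2008. Towards a fuzzy answer set semantics for residuated logic programs. In *Proc. WI-IAT*.

Mubayi, D., Turán, G. and Zhao, Y. 2006. The DNF exception problem. *Theoretical Computer Science* 352.

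Nicolas, P., Garcia, L., Stéphan, I. and Lefèvre, C. 2006. Possibilistic uncertainty handling for answer set programming. *Annals of Mathematics and Artificial Intelligence* 47(1–2).

Niskanen, A., Wallner, J. P. and Järvisalo, M. 2019. Synthesizing argumentation frameworks from examples. *Journal of Artificial Intelligence Research* 66.

Papadimitriou, C. H. and Yannakakis, M. 1986. A note on succinct representations of graphs. *Information and Control* 71(3).

Persia, C. and Ozaki, A. 2020. On the learnability of possibilistic theories. In *Proc. IJCAI*.

Peterson, G. L. and Reif, J. H. 1979. Multiple-person alternation. In *Proc. FOCS*.

Pührer, J. 2015. Realizability of three-valued semantics for abstract dialectical frameworks. In *Proc. IJCAI*.

Serrurier, M. and Prade, H. 2007. Introducing possibilistic logic in ILP for dealing with exceptions. *Artificial Intelligence* 171.

## Appendix: Proofs

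We use the standard fact that the stable models of an ordinary normal program form an antichain under inclusion.

### Lemma 2.1 (Cuts)

Let $R_\alpha$ be the definite program described in the statement, and let $M_\alpha$ be its least Herbrand model. An interpretation is a model of $P^I$ exactly when its $\alpha$-cut is closed under $R_\alpha$ for every $\alpha$. The programs $R_\alpha$ shrink as $\alpha$ grows, and so do the sets $M_\alpha$. These sets are therefore the cuts of an interpretation, which is the least model of $P^I$.

Under the premise of (1), the definite program for $I$ and $\alpha$ is included in the one for $J$ and $\beta$. This gives (1). ∎

### Proposition 3.1 (Prescribing the operator)

($\Rightarrow$) Separation is (1). Coherency holds because $\Gamma_{B\sqcup H}(I)$ is a model of $B^I$.

($\Leftarrow$) Let $P=B\sqcup\mathit{PPE}(f)$ and $J\in E$. The rule built from $J$ and $p$ reduces in $P^J$ to a fact for $p$ of weight $f(J)(p)$. Hence $\Gamma_P(J)\ge f(J)$.

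Now take the rule built from any $I\in E$ and $p$, with $\alpha=f(I)(p)$. If it survives in $P^J$, it becomes a fact of some weight $\beta\le\alpha$ with $(\nu I)_\alpha\subseteq(\nu J)_\beta$. Separation gives $p\in f(J)_\beta$, so $f(J)$ satisfies this fact. By coherency, $f(J)$ also satisfies $B^J$. It is thus a model of $P^J$, and $\Gamma_P(J)\le f(J)$. ∎

### Theorem 3.1 (Existence under an arbitrary negation)

A program $H$ is a solution exactly when $\Gamma_{B\sqcup H}$ fixes all of $E^+$ and none of $E^-$. Apply Proposition 3.1 with $E=E^+\cup E^-$. ∎

### Lemma 3.1 (Stable models under a sharp negation)

Write $\Gamma=\Gamma_P$. Sharpness gives $(\nu I)_\alpha=\mathcal A-I_\theta$ for all $\alpha\le\theta$. By Lemma 2.1, $\Gamma(I)_\theta$ is the least model of the ordinary reduct of $P_\theta$ with respect to $I_\theta$. So the $\theta$-cut of a poss-stable model is a stable model of $P_\theta$.

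Suppose $I_\theta=J_\theta$. Then $\Gamma(I)$ and $\Gamma(J)$ have the same $\alpha$-cuts for all $\alpha\le\theta$. Since $\nu$ vanishes from $\theta$ upwards, $\nu\Gamma(I)=\nu\Gamma(J)$. Hence $\Gamma^2(I)=\Gamma^2(J)$. For poss-stable $I$ and $J$ this says $I=J$, which proves injectivity.

Let $Y$ be a stable model of $P_\theta$, and choose $I$ with $I_\theta=Y$. Every iterate $\Gamma^j(I)$ has $\theta$-cut $Y$. Applying the previous paragraph to $I$ and $\Gamma(I)$ gives $\Gamma^2(I)=\Gamma^3(I)$. Thus $\Gamma^2(I)$ is a poss-stable model with $\theta$-cut $Y$. ∎

### Theorem 3.2 (Exact range of the four conditions)

We prove part (i) here. Part (ii) is proved together with Theorem 4.1.

($\Rightarrow$) Let $H$ be a solution and $P=B\sqcup H$. Proposition 3.1 gives (C1) and (C2), and (C4) is immediate. If $B$ is saturating, then $\mathcal A$ is a stable model of $P_\theta$. By Lemma 3.1, $P$ has a poss-stable model. This model is coherent with $B$ and lies outside $E^-$, so (C3) holds.

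($\Leftarrow$) If $E^+=\emptyset$ and $B$ is saturating, let $S=\{G\}$ for an interpretation $G$ given by (C3). Otherwise let $S=E^+$. In both cases $S$ is separated, coherent with $B$, and disjoint from $E^-$. Put
$$P=B\sqcup\mathit{BLK}(E^-,S)\sqcup\mathit{PPE}(S).$$

For $I\in S$, the negative body of each blocking rule meets $I_\theta$, so the rule has value $0$ in $I$. Hence $S$ is coherent with $B\sqcup\mathit{BLK}(E^-,S)$. Proposition 3.1, applied to this larger background, gives $S\subseteq\mathit{PSM}(P)$.

Suppose that some $K\in E^-$ is in $\mathit{PSM}(P)$.

**Case 1:** $I_\theta\subseteq K_\theta$ for some $I\in S$. Both sets are stable models of $P_\theta$, so they are equal. Lemma 3.1 gives $K=I$, contradicting $S\cap E^-=\emptyset$.

**Case 2:** there is no such $I$, and $K_\theta\ne\mathcal A$. The blocking rule of $K$ has value $\theta>K(p_K)$ in $K$, a contradiction.

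**Case 3:** there is no such $I$, and $K_\theta=\mathcal A$. Then $S=\emptyset$, so $B$ is not saturating. No blocking rule is definite, so $P_\theta$ and $B_\theta$ have the same definite rules. Hence $\mathcal A$ is not a stable model of $P_\theta$, contradicting Lemma 3.1. ∎

### Proposition 3.2 (The Gödel case)

Here $(\nu I)_\alpha=\mathcal A-I_1$, so the premise of separation is $J_1\subseteq I_1$. The incomparability condition of Hu et al. says that this inclusion holds in $E^+$ only when $I=J$, and it clearly implies separation. Conversely, let $E^+$ be separated and $J_1\subseteq I_1$. Taking $\alpha=\beta$ gives $I\le J$. The supports are then equal, and by symmetry $I=J$.

Conditions (C2) and (C4) are the same as theirs. They call $E^-$ incompatible with $B$ when three things hold: $B$ is saturating, some interpretation with support $\mathcal A$ is in $E^-$, and all coherent interpretations with support $\mathcal A$ are in $E^-$. The third implies the second, since the constant interpretation $q$ is coherent. When $B$ is saturating, every coherent interpretation has support $\mathcal A$. So their incompatibility is the failure of (C3). ∎

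### Proposition 4.1 (Correctness of Algorithm 1)

Let $B'$ consist of the definite rules of $B$. An interpretation coherent with $B$ is a model of $B'$. Conversely, if $B$ is saturating, each model $G$ of $B'$ has $G_\theta=\mathcal A$. Then $B^G=B'$, so $G$ is coherent with $B$. Thus step 3 tests (C3) when $E^+=\emptyset$. When $E^+\ne\emptyset$, condition (C3) follows from (C2) and (C4). Correctness now follows from the proof of Theorem 3.2(i).

Only step 3 needs a time analysis. Order the atoms. An assignment of degrees to an initial segment extends to a model of $B'$ if and only if it agrees with the least model of $B'$ together with the facts stating its positive degrees. This test is polynomial. A depth-first search that enters only extendable assignments uses $O(|\mathcal A|\,q)$ tests per model listed. The search stops after at most $|E^-|+1$ models. ∎

### Lemma 4.1 (Critical degrees)

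Since $\nu$ is not sharp, some $d<\theta$ has $\nu(d)<\theta$. Hence $h_0=\theta-1$ satisfies $0<\nu(h_0)\le h_0$. Put $h_{j+1}=\nu(\nu(h_j))$. The map $\nu\circ\nu$ is monotone and commutes with $\nu$. Therefore $\nu(h_j)\le h_j$ for all $j$, and the sequence is monotone and eventually constant.

If $\nu(h_j)>0$ for all $j$, let $h$ be the eventual value. Then (a) holds. Otherwise take the least $j$ with $\nu(h_{j+1})=0$, and let $h=h_j$. Then $\nu(k)=0<\nu(h)$, so $k>h$ and (b) holds. ∎

### Lemma 4.2 (Simulation)

**Separation.** Suppose $\beta\le\alpha$ and $(\nu J^a)_\alpha\subseteq(\nu J^b)_\beta$. The case $a=b$ is trivial, so let $a\ne b$. Since $\nu J^b(b)=0$, we have $\nu J^a(b)<\alpha$. The table then gives $b\in N(a)$ and $\alpha>k\ge h$. Thus $(J^a)_\alpha\subseteq\{a\}$. Next, $\nu J^a(b^*)=q$ and $\nu J^b(b^*)=g$, so $\beta\le g$. As $a\in N(b)$, we obtain $a\in(J^b)_\beta$, as required.

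**Coherency.** Consider a rule (B1) or (B2) with head $a$. Its value in $J^b$ is $0$ if $b\notin N(a)$. Otherwise $a\in N(b)$, and the literal $\mathit{not}\ b^*$ bounds the value by $g\le J^b(a)$.

A rule (B3) has value $0$ in $J^b$ unless $x\in N(b)$, in which case $s_D\in N(b)$. Its value is then at most $g=J^b(s_D)$. This bound comes from $\mathit{not}\ x^*$ if $b=x$, and from $J^b(x)=g$ if $b\neq x$.

**Part (i).** Let $\Gamma=\Gamma_{B\sqcup H}$. For every interpretation $K$ and tag $a$,
$$\Gamma(K)(p)\le\nu(K(a))\qquad\text{whenever }p\notin N(a)\cup\{a^*\}. \tag{3}$$
Indeed, if $\alpha>\nu(K(a))$, then $(\nu K)_\alpha\subseteq\mathcal A-\{a\}=(\nu J^a)_1$. Since $\Gamma(J^a)=J^a$, implication (1) gives $\Gamma(K)_\alpha\subseteq N(a)\cup\{a^*\}$. In particular, if $K$ has degree $q$ on two tags, then $\Gamma(K)$ vanishes on all starred atoms.

For $U\subseteq X$ and a term $t$, put $\gamma_U(t)=\Gamma(K^U)(t)$. By (3) and (1), respectively,
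$$\gamma_U(t)>0\ \Rightarrow\ U\subseteq X(t),\qquad\qquad U\subseteq Y\ \Rightarrow\ \gamma_U(t)\ge\gamma_Y(t). \tag{4}$$

*Step 1: every $Y\in\mathcal Y$ has a term $t$ with $\gamma_Y(t)>0$.*

For $x\in Y$ we have $\widehat Y\subseteq N(x)$. So (B1) and (B3) give $\Gamma(K^Y)$ degree $q$ on $\widehat Y$. Applying (3) to the tags in $Y$ shows that $\Gamma(K^Y)$ vanishes on $X-Y$ and on the starred atoms. It also vanishes on each $z_i$, because $Y$ contains a tag outside $X_i$. Hence $\Gamma(K^Y)$ agrees with $K^Y$ outside $V$. As $K^Y$ is not poss-stable, $\Gamma(K^Y)$ is positive on a term.

*Step 2: for every $i$-view $U$, the terms $t$ with $\gamma_U(t)>0$ have the same colour $\lambda_i(t)$.*

For $\xi\in\Delta$, let $K[\xi]$ be the probe for $U$ and $\xi$ with $y(t)=\min\{\nu(\xi),\gamma_U(t)\}$. By (2), $K[\xi]$ is at most $\xi$ outside $\widehat U$. We check that $\Gamma(K[\xi])$ agrees with $K[\xi]$ at every atom other than $z_i$.

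- For $x\in U$, the support of $K[\xi]$ lies in $N(x)$; for terms this uses (4). So (B1) and (B3) give degree $q$ on $\widehat U$.
- Applying (3) to the tags in $U$ gives degree $0$ on $X_i-U$, on $z_{3-i}$ and on the starred atoms. Here we use $X_1\cap X_2=\emptyset$ and $|U|\ge2$.
- Applying (3) to $z_i$ bounds the degrees on $\widehat X-\widehat{X_i}$ by $\nu(\xi)$. For $x\in X-X_i$ we have $\widehat U\subseteq N(x)$, so (B1) gives $x$ degree at least $\nu(\xi)$. Rule (B3) then gives the same lower bound for the flag of its block.
- Applying (3) to $z_i$ also bounds the degree of each term $t$ by $\nu(\xi)$. For $\alpha\le\nu(\xi)$ we have $(\nu K[\xi])_\alpha=\mathcal A-\widehat U=(\nu K^U)_\alpha$. By (1), $\Gamma(K[\xi])$ and $\Gamma(K^U)$ have the same $\alpha$-cut. So the degree of $t$ is $y(t)$.

It remains to choose $\xi$. Let $\varphi(\xi)=\Gamma(K[\xi])(z_i)$. Outside $N(z_i)$, the probe is at most $g$. Hence (B2) gives $\varphi(\xi)\ge\min\{h,k\}=h$.

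In case (a), apply (3) to a tag $x\in X-X_i$. It has degree $g$ in $K[h]$, so $\varphi(h)\le\nu(g)=h$. Thus $\varphi(h)=h$.

In case (b), $\varphi$ maps $\Delta=\{h,\dots,q\}$ into itself. Let $\xi\le\xi'$ be in $\Delta$, and let $\alpha>h$. The set $(\nu K[\xi])_\alpha$ omits $z_i$, since $\nu(\xi)\le h$. At all other atoms, $K[\xi']\le K[\xi]$. Hence $(\nu K[\xi])_\alpha\subseteq(\nu K[\xi'])_\alpha$. By (1), $\varphi(\xi)\ge\alpha$ implies $\varphi(\xi')\ge\alpha$. So $\varphi$ is monotone on a finite chain and has a fixpoint.

In both cases, some probe $K[\xi]$ is poss-stable. It is not faulty, so $\xi=h$, and the terms on which it is positive share their colour $\lambda_i$. Since $\nu(h)>0$, these are exactly the terms with $\gamma_U(t)>0$.

*Step 3: covering.* Let $\chi_i(U)$ be the colour from Step 2, chosen arbitrarily if there is no such term. For $Y\in\mathcal Y$, let $t_Y$ be the term from Step 1. By (4), $Y\subseteq X(t_Y)$ and $\gamma_{Y\cap X_i}(t_Y)>0$ for both $i$. Hence $\lambda_i(t_Y)=\chi_i(Y\cap X_i)$, and $\mathcal Y$ is coverable.

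**Part (ii).** Take $\chi_1,\chi_2$ and the terms $t_Y$ from Definition 4.1. Let
$$R=\{(t_Y\leftarrow Y,\ g)\mid Y\in\mathcal Y\},\qquad H=R\sqcup\mathit{PPE}(E^+).$$
Suppose the rule for $Y$ has positive value in $J^a$. Then $Y\subseteq N(a)$. This excludes $a=z_i$, and for $a\in X$ it forces $a\in Y\subseteq X(t_Y)$. Thus $J^a(t_Y)=g$. So $E^+$ is coherent with $B\sqcup R$, and Proposition 3.1 gives $E^+\subseteq\mathit{PSM}(B\sqcup H)$.

The example $J^a$ contributes three kinds of rules to $\mathit{PPE}(E^+)$: one with head $a$, one with head $a^*$, and the rules
$$(p\leftarrow\mathit{not}\ (\mathcal A-\{a\}),\ g),\qquad p\in N(a)-\{a\}. \tag{5}$$

Let $K\in\mathit{PSM}(B\sqcup H)$. A rule with head $s_D$ has the form (B3) or (5), and $g<q$. This proves (P1). The rules of $R$ give (P2).

For (P3), suppose $K(s_D)=q$ for all blocks $D\subseteq X_i$. By (P1), $K$ has degree $q$ on an $i$-view $U$. As $|U|\ge2$, every rule (5) has value $0$ in $K$.

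Let $x'\in X_i-U$, and let $x$ be the element of $U$ in the same block. The remaining rules with head $x'$ are (B1) and the rule with negative body $(\nu J^{x'})_q$. Both contain $\mathit{not}\ x$, so $K(x')=0$.

If $K(t)>0$ for a term $t$, some rule of $R$ with head $t$ has positive value. Thus $t=t_Y$ for a question $Y\subseteq K_1$. By the previous paragraph $Y\cap X_i=U$, so $\lambda_i(t)=\chi_i(U)$. All such terms therefore have the same colour $\lambda_i$.

Finally, $\Delta-\{h\}$ is empty in case (a). In case (b), the rule with head $z_i$ contributed by $J^{z_i}$ has negative body $(\nu J^{z_i})_k\supseteq U$, and hence value $0$. Only (B2) remains, so $K(z_i)\le h$. Thus $K$ is not faulty. ∎

### Theorem 4.1 (Dichotomy for total examples) and Theorem 3.2(ii)

Proposition 4.1 covers sharp negations. For every negation, the map in Theorem 3.1 is a certificate that can be checked in polynomial time.

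Let $\nu$ not be sharp. We reduce from graph 3-colourability, which is NP-complete (Garey and Johnson 1979). For a graph with vertex set $W\ne\emptyset$, take the five blocks
$$W\times\{1\},\quad\{e_1\},\quad W\times\{2\},\quad\{e_2\},\quad\{\mathit{eq},\mathit{neq}\},$$
and let $X_i=(W\times\{i\})\cup\{e_i\}$. There are nine terms, one for each pair $(c,c')$ of colours. The scope is $X-\{\mathit{neq}\}$ if $c=c'$, and $X-\{\mathit{eq}\}$ otherwise. Let $\mathcal Y$ consist of the questions

- $\{(u,1),(u,2),e_1,e_2,\mathit{eq}\}$ for each vertex $u$;
- $\{(u,1),(v,2),e_1,e_2,\mathit{neq}\}$ for each edge $uv$.

Views correspond to vertices. The first questions require $\chi_1=\chi_2$, and the second require adjacent vertices to receive different colours. So $\mathcal Y$ is coverable exactly when the graph is 3-colourable.

Let $E^-$ consist of the $K^Y$ with $Y\in\mathcal Y$ and all faulty probes. There are at most $2|W|(q+1)^{10}$ probes, so $\langle B,E^+,E^-\rangle$ can be built in polynomial time. By Lemma 4.2(i), solvability implies coverability. By (P2) and (P3), coverability implies solvability. This proves Theorem 4.1.

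Every task built in this way satisfies (C1) and (C2), by Lemma 4.2. It satisfies (C4), because only the positive examples are positive on a starred atom. Any positive example then witnesses (C3). The complete graph on four vertices gives such a task with no solution, which proves Theorem 3.2(ii). ∎

### Proposition 5.1 (Number of rules)

(i) Order the atoms $p_1,\dots,p_n$ so that some $I^0\in S$ has support $\{p_1,\dots,p_r\}$. For $I\in S$ and $1\le j\le n$, let $b(I,j)$ be the conjunction of literals over $p_1,\dots,p_j$ that agrees with the support of $I$ before $p_j$ and disagrees with it at $p_j$.

Whenever no support of a member of $S$ satisfies $b(I,j)$, and $b(I,j)$ contains a negative literal, choose one such literal $\mathit{not}\ p$ and form the rule $(p\leftarrow b(I,j),1)$. Let $H$ consist of these rules and $\mathit{PPE}(S)$. Then $|H|\le2n|S|$. The new rules have value $0$ in every member of $S$, so $S\subseteq\mathit{PSM}(B\sqcup H)$ by Proposition 3.1.

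Suppose $K\in\mathit{PSM}(B\sqcup H)-S$. By Lemma 3.1, its support differs from all supports in $S$. Choose $I\in S$ whose support agrees with $K_1$ on the longest initial segment, and let $p_j$ be the first disagreement. Then $K_1$ satisfies $b(I,j)$, and no support in $S$ does.

If $b(I,j)$ has a negative literal, the corresponding rule has value $1$ in $K$ while its head has degree $0$, which is impossible. Otherwise $p_1,\dots,p_j\in K_1$. We have $j>r$, because the support of $I^0$ does not satisfy $b(I,j)$. So $K_1$ properly includes that support, contradicting Lemma 3.1 and the antichain property.

(ii) Take $S$ as in the proof of Theorem 3.2(i). If $S\ne\emptyset$, apply (i). Otherwise $B$ is not saturating, and we take $H=\{(p\leftarrow\mathit{not}\ p,1)\mid p\in\mathcal A\}$. These rules exclude every support other than $\mathcal A$, and the definite rules do not derive $\mathcal A$. Hence $\mathit{PSM}(B\sqcup H)=\emptyset$.

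(iii) Let $B=\emptyset$ and $E^-=\emptyset$. Take positive examples with supports $\mathcal A-\{p_j\}$ for $j=1,\dots,m$, using $m(n-1)$ distinct weights in total. The task is solvable by Theorem 3.2(i) and Proposition 3.2. Under the Gödel negation, every positive degree in a poss-stable model is the weight of a rule. So every solution has at least $m(n-1)$ rules. ∎

### Theorem 5.1 (Dichotomy for partial examples)

**Sharp negations.** Let $E^-$ be the set of all interpretations that extend a member of $O^-$. Membership in $E^-$ can be tested in polynomial time. The task is solvable exactly when one can choose an extension of each member of $O^+$ so that, with $E^+$ the set of these extensions, $\langle B,E^+,E^-\rangle$ is solvable. By Theorem 3.2(i), it suffices to guess $E^+$ and, if $B$ is saturating, a witness for (C3). So the problem is in NP.

For hardness, take a CNF formula without tautological clauses, and use its variables as atoms. Let $B=\emptyset$, and let $O^+$ contain only the empty map. Let $O^-$ contain $\{p\mapsto d\}$ for each atom $p$ and each $0<d<q$. For each clause, add the partial map that falsifies it, reading $q$ as true and $0$ as false. By Theorem 3.2(i), the task is solvable exactly when some interpretation extends no member of $O^-$. This holds exactly when the formula is satisfiable.

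**Other negations.** For membership in NEXP, guess a program with at most $q\,|\mathcal A|\,4^{|\mathcal A|}$ rules and examine all $(q+1)^{|\mathcal A|}$ interpretations.

For hardness we use succinct 3-colourability, which is NEXP-complete (Papadimitriou and Yannakakis 1986). The input is a Boolean circuit $\Phi(u,v)$ with $u,v\in\{0,1\}^\ell$ that computes the adjacency relation of a graph on $\{0,1\}^\ell$. The problem is to decide whether this graph is 3-colourable. We may assume that $\ell\ge2$ and that gates have fan-in at most two.

Make a block $\{(j,0),(j,1)\}$ for each input or gate $j$. Let $X_1$ and $X_2$ be the unions of the blocks for $u$ and for $v$. A question assigns a bit to each input and gate, and its two views are the vertices $u$ and $v$. A scope can prescribe some of these bits by omitting their opposites. Use the following polynomially many terms.

1. For colours $c\ne c'$, a position $j\le\ell$ and a bit $b$, there is a term with colours $(c,c')$ that prescribes $u_j=b$ and $v_j=1-b$.
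2. For each colour $c$ and each *local error*, there is a term with colours $(c,c)$ that prescribes the error. A local error is either the value $0$ at the output, or an assignment to a gate and its predecessors that violates the gate's truth table.

Let $\mathcal Y$ be the set of all questions. Suppose $\chi$ is a proper colouring, and put $\chi_1=\chi_2=\chi$. If a question has $\chi(u)\ne\chi(v)$, then $u\ne v$ and a term of the first kind applies. If $\chi(u)=\chi(v)$, then $\Phi(u,v)=0$. The question then contains a local error, and a term of the second kind applies. So $\mathcal Y$ is coverable.

Conversely, suppose $\chi_1,\chi_2$ cover $\mathcal Y$. A question with $u=v$ admits only terms of the second kind, so $\chi_1=\chi_2$. If $\Phi(u,v)=1$, the question with the correct gate values admits only terms of the first kind, so $\chi_1(u)\ne\chi_1(v)$. Hence the graph is 3-colourable.

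Take $B$ and $O^+=E^+$ from Section 4.2. Let $O^-$ consist of the following partial maps:

- the map that sends all flags to $q$ and all terms to $0$;
- for each $i$ and $\xi\in\Delta-\{h\}$, the map that sends the flags of the blocks in $X_i$ to $q$ and $z_i$ to $\xi$;
- for each $i$, terms $t,t'$ with $\lambda_i(t)\ne\lambda_i(t')$, and weights $\alpha,\beta$, the map that sends the same flags to $q$, $t$ to $\alpha$, and $t'$ to $\beta$.

This task can be built in polynomial time, and its positive examples are total. Every $K^Y$ with $Y\in\mathcal Y$ extends the first map. The extensions of the other maps are exactly the faulty interpretations. By Lemma 4.2(i), solvability therefore implies that $\mathcal Y$ is coverable.

Conversely, if $\mathcal Y$ is coverable, take $H$ from Lemma 4.2(ii). Properties (P1) and (P2) exclude the first map, since $\mathcal Y$ contains every question. Property (P3) excludes the others. Thus the task is solvable if and only if the graph is 3-colourable. ∎
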